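# On the expected number of local maxima of the likelihood in linear mixed models with two variance components

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum likelihood degree of the normal linear mixed model with two variance components can grow linearly with the number $n$ of observations. We ask how many local maxima the likelihood has on average when the data come from the model. For every $n$ and every number $p$ of fixed effects, we find the supremum of this average over all designs and parameter values, up to absolute constants. If $p\to\infty$ and $p/n$ stays away from $1$, the supremum is asymptotic to $\frac{n}{n-p}\cdot\frac{\log^2p}{4\pi^2}$. Its largest value over $n$ has order $\sqrt p$. For the restricted likelihood it is bounded by an absolute constant.

## 1. Introduction

The maximum likelihood (ML) degree of a model counts the complex solutions of its likelihood equations for generic data. Gross, Drton and Petrović [4] computed it for the one-way random effects model, together with its analogue for restricted maximum likelihood (REML). Grządziel [5] treated the general normal model with two variance components and bounded the two degrees by $2d+d_0-4$ and $2d-3$. Here $d_0$ is the number of distinct eigenvalues of the covariance matrix of the random part, and $d$ is the corresponding number after the fixed effects are projected out. Such degrees can grow linearly with the sample size; compare [2].

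In practice one meets only the solutions that lie in the parameter space, and only for data that the model is likely to produce. Multimodal examples appear in [4, Section 7] and [6], and the authors of [4] ask for a better understanding of the data that give them. For linear covariance models with many independent replicates, concavity of the likelihood near the truth is studied in [13], and local maxima are counted by simulation in [12]. A classical result of the kind we seek is due to Reeds [11]: the number of false maxima of the Cauchy location likelihood is asymptotically Poisson with mean $1/\pi$. We know of no such count for mixed models that is uniform over designs.

Let $\mathcal K(n,p)$ be the supremum of the expected number of local maxima over all models with $n$ observations and $p$ fixed effects, and over all true parameter values. Put
$$N=n-p,\qquad \kappa=n/N,\qquad m=p/\kappa^2 .$$
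We prove that
$$\mathcal K(n,p)\asymp\min\{N,\ \kappa\log^2(2+m)\},$$
and that $\mathcal K(n,p)\sim\kappa\log^2p/(4\pi^2)$ when $p\to\infty$ with $\kappa$ bounded. In particular, the expected number of local maxima is bounded by an absolute constant for REML, but is unbounded for ML.

The upper bounds combine Jensen's formula with anticoncentration, a method that goes back to Littlewood and Offord [10]. The extremal designs are built from a distribution of Lamperti [9].

Section 2 describes the model and Section 3 gives local estimates. Upper bounds are proved in Sections 4 and 5, and lower bounds in Section 6. Section 7 contains the main theorem and its consequences for REML and the one-way layout. Section 8 concludes.

We write $A'$ for the transpose and $\mathcal M(A)$ for the column space of a matrix. The Euclidean norm is $|\cdot|$, the $L^r$ norm of a random variable is $\|\cdot\|_r$, and $t^+=\max(t,0)$. The symbols $\lesssim$ and $\asymp$ hide absolute constants unless stated otherwise. The letter $\delta$ denotes a positive absolute constant that may decrease from line to line.

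## 2. The model and its profile likelihood

Let
$$Y\sim \mathcal N(X\beta,\ \sigma_1^2V+\sigma_2^2I_n),\qquad \sigma_1^2\ge0,\quad \sigma_2^2>0, \tag{2.1}$$
where $X$ is $n\times p$ of rank $p$, $0\le p\le n-2$, and $V\ne0$ is non-negative definite. We assume
$$\mathcal M([X,V])\neq\mathbb R^n, \tag{2.2}$$
which is the condition for the ML estimate to exist almost surely [5].

Choose an $N\times n$ matrix $B$ with orthonormal rows such that $BX=0$ and $BVB'=\operatorname{diag}(\mu_1,\dots,\mu_N)$, with $\mu_1\ge\dots\ge\mu_N$. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $V$. By (2.2), $\mu_N=\lambda_n=0$. By Cauchy's interlacing theorem,
$$\lambda_i\ge\mu_i\ge\lambda_{i+p}. \tag{2.3}$$

Put $z=BY$ and $\theta=\sigma_1^2/\sigma_2^2$. After maximization over $\beta$ and $\sigma_2^2$, twice the log-likelihood is, up to a constant,
$$\ell(\theta)=-\sum_{j=1}^n\log(1+\lambda_j\theta)-n\log\sum_{i=1}^N\frac{z_i^2}{1+\mu_i\theta}; \tag{2.4}$$
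compare [3]. If the true ratio is $\theta_0$, we may take $z_i^2=(1+\mu_i\theta_0)\xi_i^2$ with $\xi$ standard normal in $\mathbb R^N$.

Let $K$ be the number of local maxima of $\ell$ on $[0,\infty)$. This is also the number of local maxima of the likelihood, so $\mathcal K(n,p)=\sup EK$. Let $Z$ be the number of solutions of the ML equations in the parameter space.

**Proposition 2.1.** *Almost surely, $K=\lfloor Z/2\rfloor+1\le N$.*

*Proof.* Since $\mu_N=0$, the equation $d\ell/d\theta=0$ can be written as $z_N^2=r(\theta)$, where $r$ is a rational function determined by the other $z_i$. It has finitely many critical values. So almost surely all solutions are simple and $\theta=0$ is not one of them. As $\ell(\theta)\to-\infty$ for $\theta\to\infty$, the equality follows.

The zeros of the second sum in (2.4) are real and negative. Hence $d\ell/d\theta=\sum_s\gamma_s/(\theta+t_s)$ with $0<t_1<t_2<\cdots$, and $\gamma_s>0$ only if $t_s=1/\mu_i$ for some $i<N$. The sequence $(\gamma_s)$ thus has at most $2N-2$ sign changes. By total positivity of the Cauchy kernel [8], the sum has no more sign changes on $(0,\infty)$ than its coefficients. So $Z\le2N-2$. ∎

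By a *normalized problem* we mean the function (2.4) with $z=\xi$, for any numbers satisfying (2.3) with $\lambda_1=1$ and $\lambda_n=0$. We allow $\mu_N>0$. Let $K^+$ be its number of local maxima in $(0,\infty)$.

**Lemma 2.1.** *For every model and every $\theta_0$ we have $K\le2+K_1^++K_2^+$. Here $K_1^+$ and $K_2^+$ belong to two normalized problems with the same $\xi$, whose spectra are of the form $(\tilde\lambda,\tilde\mu)$ and $(1-\tilde\lambda,1-\tilde\mu)$, up to ordering.*

*Proof.* Rescale $V$ so that $\lambda_1=1$, and put $\tilde\lambda=\lambda(1+\theta_0)/(1+\lambda\theta_0)$. This is an increasing bijection of $[0,1]$, and
$$\frac{1+\lambda\theta}{1+\lambda\theta_0}=1+\tilde\lambda\,\frac{\theta-\theta_0}{1+\theta_0}=\frac{1+\theta}{1+\theta_0}\Big(1+(1-\tilde\lambda)\frac{\theta_0-\theta}{1+\theta}\Big).$$
A factor that does not depend on $\lambda$ cancels in (2.4). Use the first expression for $\theta>\theta_0$ and the second for $0<\theta<\theta_0$. The points $0$ and $\theta_0$ add at most two maxima. ∎

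From now on we work with a normalized problem, in the variable $x=\log\theta$. A dot denotes $d/dx$. Define
$$a_j=\frac{\lambda_j\theta}{1+\lambda_j\theta},\qquad b_i=\frac{\mu_i\theta}{1+\mu_i\theta},\qquad c_i=1-b_i,$$
$$A=\frac1n\sum a_j,\qquad D=\sum(a_j-A)^2,\qquad g_i=c_i(b_i-A),$$
$$k=\sum b_i,\qquad q=\sum c_i=N-k,\qquad L=\sum b_ic_i=\dot k .$$
Since $\lambda_1=1$ and $\lambda_n=0$, we have $D\gtrsim1$ for $x\ge-1$. Interlacing gives
$$k\le nA,\qquad \sum(b_i-A)\le p,\qquad \sum(b_i-A)^2\le D. \tag{2.5}$$
For the last inequality, compare a positive $b_i-A$ with $a_i-A$ and a negative one with $a_{i+p}-A$.

Put $Q=\sum\xi_i^2c_i$ and $S=\sum\xi_i^2g_i$. Let $H$ and $v$ be the mean and the variance of the $b_i$ under the weights $\xi_i^2c_i/Q$. From $\dot b_i=b_ic_i$ we get $\dot H=H-H^2-2v$, and similarly $\dot A=A-A^2-D/n$. Therefore
$$\phi:=\dot\ell/n=H-A=S/Q,\qquad \dot\phi=(1-H-A)\phi+D/n-2v. \tag{2.6}$$
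In particular,
$$H=A\quad\text{and}\quad D\le2nv\qquad\text{at every local maximum.} \tag{2.7}$$
If all $\mu_i$ are equal, then $v=0$ and $K^+=0$. We exclude this case, so the vector $g$ never vanishes.

Finally, let
$$u=Q/|\xi|^2,\qquad J=\sum\xi_i^2(c_i-u)^2,\qquad \Gamma=J/u^2,\qquad \Gamma^*=J/(1-u)^2 .$$
With $s_l=\sum\xi_i^2c_i^l$, the derivative of $s_2/s_1^2$ is $2(s_1s_3-s_2^2)/s_1^3=2v/Q$. Together with $Qv\le J$, this gives
$$\dot u=-Hu,\qquad 0\le\dot\Gamma=2|\xi|^2v/u\le2\Gamma. \tag{2.8}$$
The same calculation with $b_i$ in place of $c_i$, and with the $a_j$ and unit weights, shows that $\Gamma^*$ and $D/A^2$ are non-increasing.

We write $v_1,J_1,\Gamma_1$ for the values of $v,J,\Gamma$ at $\xi=(1,\dots,1)$. Thus $J_1=\sum(b_i-k/N)^2\le D$.

## 3. Local maxima in a short interval

Let $K_x$ be the number of local maxima in $[x-1,x+1]$, and let $K_-$ be the number with $0<\theta\le1$.

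**Lemma 3.1.** *Let $\Omega$ be a closed rectangle centred at $0$, with sides parallel to the axes, inside the strip $|\operatorname{Im}\zeta|<\pi$. The constants in (a) and (b) depend only on $\Omega$.*

*(a) For real $\zeta\in\Omega$, each of $A,1-A,H,D,v,J$ changes by a bounded factor between $x$ and $x+\zeta$.*

*(b) If $x+\Omega$ contains a local maximum, then $|\phi|\lesssim v(x)$ on $x+\Omega$.*

*(c) $K_x\lesssim1+\log^+(v(x)/|\phi(x)|)$. The same bound with $x=0$ holds for $K_-$.*

*Proof.* Passing from $x$ to $x+\zeta$ multiplies each $1+\lambda\theta$, $\lambda\ge0$, by a point of the segment $[1,e^\zeta]$. These points have modulus $\asymp1$ and argument between $0$ and $\operatorname{Im}\zeta$. Hence $|Q(x+\zeta)|\asymp Q(x)$, and $A$ and $H$ are analytic and bounded on $x+\Omega$. We also have
$$v=Q^{-2}\sum_{i<l}\xi_i^2\xi_l^2c_ic_l(b_i-b_l)^2,\qquad J=|\xi|^{-2}\sum_{i<l}\xi_i^2\xi_l^2(b_i-b_l)^2, \tag{3.1}$$
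where $b_i-b_l=(\mu_i-\mu_l)\theta c_ic_l$, and there is a similar formula for $D$. This proves (a). It also shows that $|D|\lesssim D(x)$ and $|v|\lesssim v(x)$ on $x+\Omega$.

In case (b), part (a) and (2.7) give $D(x)/n\lesssim v(x)$. Apply Gronwall's inequality to (2.6) along segments starting at the local maximum, where $\phi=0$.

The bound for $K_x$ follows from (b) and Jensen's formula on the disc $|\zeta|\le2$.

For $K_-$ use the disc $|\theta-1|\le3/2$. On it, $(1+\lambda\theta)/(1+\lambda)$ is within $3/4$ of $1$ for all $\lambda\in[0,1]$. So $A/\theta$, $H/\theta$, $D/\theta^2$ and $v/\theta^2$ obey the same comparisons with their values at $\theta=1$. The function $\psi=\phi/\theta$ satisfies
$$\frac{d\psi}{d\theta}=-\frac{H+A}{\theta}\,\psi+\frac{D/n-2v}{\theta^2},$$
and Gronwall's inequality and Jensen's formula apply as before. ∎

We need three facts about Gaussian variables.

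**(G1)** If $f\neq0$ is a polynomial in $\xi$ of degree at most $4$, then $P(|f|\le t\|f\|_2)\lesssim t^{1/4}$ for $t>0$ (Carbery and Wright [1, Theorem 8]). With Markov's inequality, this shows that $\log(|f|/\|f\|_2)$ has uniformly exponential tails. If $f$ is a non-negative combination of the $\xi_i^2$ or of the products $\xi_i^2\xi_l^2$, then $\|f\|_8\asymp\|f\|_2\asymp Ef$ by Minkowski's inequality.

**(G2)** If $q\ge40$, then $\|q/Q\|_{16}\lesssim1$. Indeed, $Ee^{-tQ}=\prod(1+2tc_i)^{-1/2}\le(1+2t)^{-q/2}$, so the negative moments of $Q$ are at most those of $\chi^2_q$.

**(G3)** For $l=1,2$,
$$E\sup_{[x-1,x+1]}\Big|\sum(\xi_i^2-1)(b_i-A)^l\Big|\lesssim\sqrt{D(x)}.$$
To see this, note that $b_i-A$ has derivative $(b_i-A)(1-b_i-A)+D/n$. By (2.5), the vector $((b_i-A)^l)_i$ and its derivative have norm at most $4\sqrt D$. Now bound the supremum by the absolute value at $x$ plus the integral of the absolute derivative.

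Define the non-random function
$$\eta=\min\Big\{\sqrt{J_1},\ \sqrt p,\ \sum g_i^+/|g|\Big\}.$$

**Lemma 3.2.** *For each real $x$ we have $\log^+(v/|\phi|)\le\log(1+\eta)+\Upsilon$, where $\Upsilon\geq0$ and $\|\Upsilon\|_2\lesssim1$.*

*Proof.* We have $v/|\phi|=Qv/|S|$ and $\|S\|_2^2=(ES)^2+2|g|^2$. By (G1) and Markov's inequality, it suffices to show that $Qv\le2|S|+W$ for some $W\ge0$ with $EW\lesssim(1+\eta)\|S\|_2$.

For any $t\in[0,1]$, the identity $b_i-H=b_i-A-\phi$ gives
$$Qv=\sum\xi_i^2c_i(b_i-H)(b_i-t)\le|S|+\sum\xi_i^2|g_i||b_i-t|.$$
We bound the last sum in three ways, one for each term in $\eta$.

For $t=k/N$, its mean is at most $|g|\sqrt{J_1}$.

For $t=A$, its mean is at most $\min\{D_0,|g|\sqrt{D_0}\}$, where $D_0=\sum(b_i-A)^2$. If $D_0\le2p$, this is at most $\sqrt p\,\|S\|_2$. Otherwise it is at most $2|ES|$, because
$$ES=(1-A)\sum(b_i-A)-D_0\le p-D_0 .$$

For any $t$, the sum itself is at most $\sum\xi_i^2|g_i|\le|S|+2\sum\xi_i^2g_i^+$. ∎

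Put $\omega(x)=P(K_x\ge1)^{1/4}$. Since $K^+\le K_-+\int_0^\infty K_x\,dx$, the two lemmas and the Cauchy–Schwarz inequality give
$$EK^+\lesssim\log(2+p)+\int_0^\infty\omega^2\log(2+\eta)\,dx. \tag{3.2}$$

## 4. Upper bounds for the expected number of local maxima

At a local maximum, $q\ge1-H=1-A\ge1/n$. Since $|\dot q|\le q$, the integrand of (3.2) vanishes outside the interval $\mathcal X=\{x\ge0:q\ge1/(3n)\}$. All integrals over $x$ in this section are restricted to $\mathcal X$.

The function $F=\log(A/q)$ is increasing, and its total increase on $\mathcal X$ is $\lesssim\log n$. The points $y_i=-\log\mu_i$ cut $\mathcal X$ into intervals, which we call *gaps*. For a gap $G$, let $|G|$ be its length and $F_G$ the increase of $F$ on it. Put $\rho=L/(Aq)$.

**Lemma 4.1.** *We have $\omega\lesssim\rho$ wherever $q\ge40$. Moreover, for every gap $G$ and every $t\ge40$,*
$$\int_G\omega\lesssim\min(1,|G|)+F_G, \tag{4.1}$$
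$$\int_{\{\min(k,q)\le t\}}\omega\lesssim t+\log n,\qquad \int_{\{\min(k,q)\ge t\}}\omega\lesssim\kappa\log^+(N/t). \tag{4.2}$$

*Proof.* If $K_x\ge1$, then (2.7) and Lemma 3.1(a) show that, at $x$,
$$1\asymp\frac HA=\rho\cdot\frac{\sum\xi_i^2b_ic_i}{L}\cdot\frac qQ .$$
If $q\ge40$, the right side has $L^4$ norm $\lesssim\rho$ by (G1) and (G2). Markov's inequality then gives $\omega\lesssim\rho$. For any $q$, (G1) gives $\omega\lesssim e^{-\delta|\log\rho|}$.

On a gap, $L\asymp\sum e^{-|x-y_i|}=C_1e^{-x}+C_2e^x$ with $C_1,C_2\ge0$. So the gap splits into at most two intervals, on each of which
$$\log\rho=h+O(1),\qquad h=\pm x-\log(Aq)+\text{const}.$$
There $1\le\pm\dot h+\dot F$. Multiplying by $e^{-\delta|h|}$ and integrating gives $\int e^{-\delta|h|}\le2/\delta+F_G$. Since also $\omega\le1$, this proves (4.1).

Each of the intervals $\{k\le t\}$ and $\{q\le t\}$ contains at most $2t$ of the $y_i$, because $b_i\ge1/2$ for $x\ge y_i$ and $c_i\ge1/2$ for $x\le y_i$. Summing (4.1) gives the first bound in (4.2). The second follows from $\omega\lesssim\rho\le n\dot k/(k(N-k))$. ∎

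**Proposition 4.1.** *In every normalized problem, $EK^+\lesssim\kappa\log^2(2+N/\kappa)$.*

*Proof.* Let $r=2+N/\kappa$. Since $n\le\kappa^2r$, we have $\log^2n\lesssim\kappa\log^2r$. Note also that $\log(2+\eta)\lesssim\log n$.

On $\{A\ge1/4\}$ we have $\rho\le-4\dot q/q$. Use this where $q\ge40$ and (4.2) elsewhere. We get $\int_{\{A\ge1/4\}}\omega\lesssim\log n$, so this set contributes $\lesssim\log^2n$ to (3.2).

Now let $x$ lie in a gap $G$, with $A<1/4$. For $\mu_i>0$ write $g_i^+=b_ic_i(1-A/b_i)^+$; for $\mu_i=0$ we have $g_i^+=0$. If $y_i\le x$, the last factor lies in $[1/2,1]$. Among the $y_i\ge x$, it is largest for the one nearest to $x$. So if $y_l$ is the nearest point to $x$ on the same side as $y_i$, then $g_i^+\lesssim|g|e^{-|y_i-y_l|}$. Such a $y_l$ is an endpoint of $G$, and therefore
$$\eta\lesssim L_G:=\sup_GL .$$
Since $|\dot L|\le L$, we have $\sum_G\min(1,|G|)L_G\lesssim\int L\le N$.

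Finally, $\log(2+\eta)\le\log r+\log(1+\eta/r)$. By (4.2) with $t=40\kappa$, we have $\int\omega\lesssim\kappa\log r+\log n$. Hence, by (4.1),
$$\int_{\{A<1/4\}}\omega\log(2+\eta)\lesssim\log r\int\omega+\sum_G\Big(\min(1,|G|)\frac{L_G}r+F_G\log n\Big)\lesssim\kappa\log^2r .\qquad∎$$

When $p$ is much smaller than $n$, we need more from the inequality in (2.7). In the rest of this section $\kappa\le\kappa_0$, implied constants may depend on $\kappa_0$, and $\bar p=p+2$.

**Lemma 4.2.** *For $x\ge0$, $\ \omega\lesssim\min\{\bar p/D,\ \bar p^{\,3}(1-A)\}^\delta$.*

*Proof.* Put $\bar c=1-A$ and $T=\sum\xi_i^2(b_i-A)=\bar c|\xi|^2-Q$. At a local maximum, the equation $S=0$ reads
$$\sum\xi_i^2(c_i-\bar c)^2=\bar cT. \tag{4.3}$$
There the $c_i$ have weighted mean $\bar c$ and weighted variance $v$, and the largest of them is $c_N$. Hence $v\le c_N\bar c$, and (4.3) gives $Qv\le c_N\bar cT$. Thus
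$$\bar c|\xi|^2v=(Q+T)v\le2c_N\bar cT .$$
Together with (2.7) and (4.3), this yields
$$D\le\frac{4n}{|\xi|^2}\,c_NT,\qquad c_N\le\bar c+\frac{\sqrt{\bar cT}}{|\xi_N|}. \tag{4.4}$$

By (2.5) and (G3), $T\le p+\Theta_0\sqrt{D(x)}$ on $[x-1,x+1]$, where $\Theta_0\ge0$ and $E\Theta_0\lesssim1$. Let
$$\Theta=1+\Theta_0+n/|\xi|^2+1/|\xi_N|,$$
so that $P(\Theta>t)\lesssim t^{-\delta}$.

Suppose $K_x\ge1$. The first inequality in (4.4) gives $D\lesssim\Theta(p+\Theta\sqrt D)$. Hence $D\lesssim\Theta^4\bar p$ and $T\lesssim\Theta^3\bar p$. Both inequalities together then give
$$1\lesssim D\lesssim\sqrt{\bar c}\;\Theta^2(\Theta^3\bar p)^{3/2}.$$
By Lemma 3.1(a), $D$ and $\bar c$ may be evaluated at $x$. The tail bound for $\Theta$ finishes the proof. ∎

**Proposition 4.2.** *If $\kappa\le\kappa_0$, then $\int_0^\infty\omega^2\lesssim\log\bar p$ and $EK^+\lesssim\log^2\bar p$.*

*Proof.* The second claim follows from the first by (3.2), since $\eta\le\sqrt p$. We split the integral into three ranges.

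Let $q\ge\max(N/2,40)$. By (3.1), (G1), (G2) and (2.8), $\|v\|_4\lesssim v_1\le\dot\Gamma_1/N$. If $K_x\ge1$, then $nv/D\gtrsim1$ at $x$, so $\omega\lesssim\dot\Gamma_1/D$. Also $\Gamma_1\le4J_1\le4D$, so $D\gtrsim1+\Gamma_1$. Bound the other factor $\omega$ by Lemma 4.2 or by $1$. This range then contributes at most a constant times
$$\int_0^\infty\min\Big\{1,\frac{\bar p}{1+t}\Big\}^\delta\frac{dt}{1+t}\lesssim\log\bar p .$$

Let $40\le q\le N/2$. Then $A\ge k/n\ge1/(2\kappa)$, so $\omega\lesssim\rho\lesssim-\dot q/q$. By (2.5), $1-A\le(q+p)/n\le\bar pq/n$. By Lemma 4.2, this range contributes at most a constant times
$$\int_0^n\min\{1,\bar p^{\,4}t/n\}^\delta\,\frac{dt}t\lesssim\log\bar p .$$

Let $q\le40$. Then $1-A\lesssim\bar p/n$. By (4.2) and Lemma 4.2, this range contributes $\lesssim\min\{1,\bar p^{\,4}/n\}^\delta\log n\lesssim\log\bar p$. ∎

## 5. The asymptotic constant

The density of local maxima near $x$ is at most about $(\log J)/(4\pi^2)$. Where the maxima are dense, $\ell$ is almost constant, and this forces $\log J$ to move at speed at least about $1/\kappa$. We now make this precise.

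**Proposition 5.1.** *As $p\to\infty$, uniformly over all models with $\kappa\le\kappa_0$ and all $\theta_0$,*
$$EK\le(1+o(1))\,\frac{\kappa\log^2p}{4\pi^2}.$$

*Proof.* Fix $\varepsilon\in(0,1/10)$. The Green function of the strip $|\operatorname{Im}\zeta|<\pi$ with pole at $0$ equals $\log\coth(|t|/4)$ at real $t$, and its integral over $\mathbb R$ is $\pi^2$. By monotone convergence, there is a rectangle $\Omega$ as in Lemma 3.1 whose Green function $\mathcal G$, extended by zero, satisfies $\int_{\mathbb R}\mathcal G\ge\pi^2/(1+\varepsilon)$. Let $2R_0$ be its width.

Choose a large integer $R\ge2R_0/\varepsilon$ and then a large $K_0$, both depending only on $\varepsilon$ and $\kappa_0$. The symbols $O$ and $o$ may depend on these choices, whereas $C$ depends only on $\kappa_0$. Steps 1–4 concern one normalized problem.

*Step 1: the count in a window.* Cut $[0,\infty)$ into windows $U=[x_U,x_U+R)$, and let $K_U$ count the local maxima in $U$. For each $t\in[0,1]$ we have $P(K_U\ge1)^{1/2}\le\sum_{l=0}^{R-1}\omega^2(x_U+l+t)$. Averaging over $t$ and using Proposition 4.2, we get
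$$P(K_U\ge1)^{1/2}\le\int_U\omega^2,\qquad \sum_UP(K_U\ge1)^{1/2}=O(\log p). \tag{5.1}$$

Put $f(t)=\min(t^+,\log p)$ and $j_U=f(\log J(x_U))$. Suppose $K_U\ge1$ and $x$ is within $R_0$ of $U$. The Poisson–Jensen formula and Lemma 3.1(b) give
$$\sum_{y\in U,\ \phi(y)=0}\mathcal G(y-x)\le\log\frac{v(x)}{|\phi(x)|}+O(1).$$
Integrate over these $x$ and apply Lemma 3.2. Here $\log(1+\eta(x))\le\frac12f(\log J_1(x_U))+O(1)$, and $\|\log(J/J_1)\|_2\lesssim1$ by (3.1) and (G1). Since $U$ contains at least $2K_U-1$ zeros of $\phi$,
$$K_U\le\frac{(1+\varepsilon)^2}{4\pi^2}Rj_U+\Upsilon_U,\qquad\|\Upsilon_U\|_2=O(1).$$

Call $U$ *crowded* if $K_U\ge K_0$. By (5.1), the Cauchy–Schwarz inequality and $EK_-=O(\log p)$,
$$EK^+\le\frac{(1+\varepsilon)^2}{4\pi^2}\,E\sum_{U\text{ crowded}}Rj_U+O(\log p). \tag{5.2}$$

On a fixed complex neighbourhood of a crowded window, $\phi$ is $O(v(x_U))$, and it has at least $K_0$ zeros in $U$. Dividing by a Blaschke product shows that $\phi/v(x_U)$ is exponentially small in $K_0$ on a smaller neighbourhood. So, for large $K_0$, we have $|\phi|+|\dot\phi|\le\varepsilon v$ on $U$. By (2.6) and $v\le H$,
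$$(1-\varepsilon)D/n\le2v\le2D/n,\qquad H\ge(1-\varepsilon)A\qquad\text{on }U. \tag{5.3}$$

*Step 2: negligible windows.* Call $U$ *early* if $q\ge(1-\varepsilon)N$ on $U$, and *late* if $q\le\varepsilon N$ on $U$. All but two of the other windows lie in $\{\min(k,q)\ge\varepsilon N\}$. By (4.2) and (5.1), they contribute $O(\log p)$ to (5.2).

If $D(x_U)\le\log p$, then $\|j_U\|_2=O(\log\log p)$. Such windows contribute $O(\log p\log\log p)$.

Since $j_U\le\log p$, (5.1) also allows us to discard each window on any event of uniformly vanishing probability, at total cost $o(\log^2p)$. By Lemma 4.2, this removes the windows with $D(x_U)>p^{1+\varepsilon}$. Note that $N\to\infty$. By (G3) and Chebyshev's inequality, we may assume for each remaining window that:

- $J\le(1+\varepsilon)D=O(p^{1+\varepsilon})$ on $U$;
- $|\xi|^2\ge(1-\varepsilon)N$;
- $|u-q/N|\le\varepsilon$ at both ends of $U$ and at $x=0$.

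The sums below run over the crowded windows that remain, and $p$ is large.

*Step 3: early windows.* Here $u\ge1-2\varepsilon$, so (2.8) and (5.3) give
$$\dot\Gamma/\Gamma=2|\xi|^2vu/J\ge(1-5\varepsilon)/\kappa .$$
The function $\Gamma$ is increasing, is at least $J$, and is $O(p^{1+\varepsilon})$ on these windows. Hence $Rj_U\le\frac{\kappa}{1-5\varepsilon}\int_Uf(\log\Gamma)\,d\log\Gamma$. With $j_0=f(\log J(0))$, summation gives
$$\sum_{\text{early}}Rj_U\le\frac\kappa2(\log^2p-j_0^2)+C\varepsilon\log^2p. \tag{5.4}$$

*Step 4: late windows.* Here $A\ge(1-\varepsilon)/\kappa$, so $-\dot u/u=H\ge(1-2\varepsilon)/\kappa$. Since $D/A^2$ is non-increasing, $D\le CD(x_U)$ on $U$. By (5.3), also $v\le Cv(x_U)$. Thus (2.8) gives
$$\dot\Gamma(x)\le C\,\Gamma(x_U)\,u(x_U)/u(x),\qquad x\in U.$$
As $1/u$ grows at exponential rate at least $(1-2\varepsilon)/\kappa$, integration yields $\Gamma(x_U+R)\le C\Gamma(x_U)u(x_U)/u(x_U+R)$. Therefore
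$$J(x_U+R)\le Ce^{-(1-2\varepsilon)R/\kappa}J(x_U).$$

On $U$ we have $J\le\Gamma^*\le4J$. So, if $R$ is large, the non-increasing function $\log\Gamma^*$ falls by at least $(1-5\varepsilon)R/\kappa$ across $U$. The numbers $\log\Gamma^*(x_U)$ are thus separated by this amount. They are bounded above by $\log\Gamma^*(0)$ and by $(1+\varepsilon)\log p+O(1)$. Comparing the sum with an integral of $f$, we obtain
$$\sum_{\text{late}}Rj_U\le\frac\kappa2f(\log\Gamma^*(0))^2+C\varepsilon\log^2p. \tag{5.5}$$

*Step 5: the two sides of $\theta_0$.* Take the two problems of Lemma 2.1. By (3.1), their values of $J(0)$ agree within a factor $16$, so their values of $j_0$ differ by $O(1)$.

In one of them $\sum\mu_i\ge N/2$, and hence $q(0)\le3N/4$. That problem has no early windows, and $\Gamma^*(0)\asymp J(0)$ in it. Up to $C\varepsilon\log^2p$, its sum is at most $\frac\kappa2j_0^2$ by (5.5). With the same error, the sum for the other problem is at most $\frac\kappa2(2\log^2p-j_0^2)$ by (5.4) and (5.5).

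The total is at most $(\kappa+C\varepsilon)\log^2p$. Insert this in (5.2), let $p\to\infty$, and then let $\varepsilon\to0$. ∎

## 6. Designs with many local maxima

Take $V=\operatorname{diag}(\mu_1,\dots,\mu_N,0,\dots,0)$ with $\mu_1>0=\mu_N$. Let $X$ consist of the last $p$ coordinate vectors, and let $\theta_0=0$. Then (2.2) holds. We use the notation of Section 2 for all real $x$, without requiring $\lambda_1=1$. With $\Lambda(t)=1/(1+e^{-t})$ and $y_i=-\log\mu_i$,
$$k=\sum\Lambda(x-y_i),\qquad A=\frac kn,\qquad ES=\dot k-\frac{k(N-k)}n. \tag{6.1}$$
Each change of sign of $S$ from plus to minus gives a local maximum.

We first bound the variance of $S$:
$$\operatorname{Var}S=2|g|^2\lesssim\frac pn\,Aq+|ES|. \tag{6.2}$$
If $p\ge n/2$, this follows from $|g|^2\le L+Aq=2Aq+ES$. If $p\le n/2$, write $b_i-A=(b_i-k/N)+kp/(nN)$. This gives $|g|^2\le2J_1+2(p/N)Aq$, and $J_1=kq/N-L=(p/N)Aq-ES$.

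For $p\geq1$ let $\alpha=1/\kappa\in(0,1)$. On the logarithmic scale, Lamperti's law has the probability density
$$f_\alpha(y)=\frac{\sin\pi\alpha}{2\pi(\cosh\alpha y+\cos\pi\alpha)},\qquad\text{and}\qquad\int\Lambda(x-y)f_\alpha(y)\,dy=\Lambda(\alpha x);$$
see [9] and [7, (1.1) and (2.6)]. The function $k_0=N\Lambda(\alpha x)$ solves $\dot k_0=k_0(N-k_0)/n$, which is a form of [7, Proposition 2.1(iii)]. Thus $ES$ would vanish identically if the $y_i$ were spread with density $Nf_\alpha$. We add an oscillation to this density.

**Proposition 6.1.** *As $m\to\infty$, uniformly in $\kappa$,*
$$\mathcal K(n,p)\ge(1-o(1))\,\frac{\kappa\log^2m}{4\pi^2}.$$

*Proof.* Fix $\gamma\in(1/8,1/(2\pi))$ and $\varepsilon\in(0,1/2)$. Implied constants may depend on them. Put $w(y)=\log m-\alpha y$ and $\bar y=\kappa\log m$, and define the entire function
$$\Psi(y)=\exp\Big\{w(y)-\tfrac12 \mathrm i\gamma\kappa\,w(y)^2-2e^{-y/8}\log m\Big\}.$$
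Let $h(y)=\frac14\operatorname{sgn}(y)\operatorname{Re}\Psi(|y|)$ for $|y|\le\bar y$, and $h=0$ elsewhere. Since $\sin\pi\alpha\ge\pi\alpha(1-\alpha)$ and $N\alpha(1-\alpha)=m$,
$$Nf_\alpha(y)\ge\tfrac14me^{-\alpha|y|}\ge|h(y)| .$$
So $Nf_\alpha+h$ is non-negative, and it has mass $N$ because $h$ is odd.

For $i<N$, let $y_i$ be the first point where its distribution function reaches $i$, and let $y_N=\infty$. The counting function of the $y_i$ differs from this distribution function by at most $1$. Integration by parts gives
$$k=k_0+\Delta+O(1),\qquad\dot k=\dot k_0+\dot\Delta+O(1),\qquad\Delta(x):=\int\Lambda(x-y)h(y)\,dy .$$
The function $\Delta$ is even.

Consider the $x$ with $\varepsilon\log m\le w(x)\le(1-\varepsilon)\log m$, and write $w=w(x)$. We have
$$\Delta(x)=\tfrac14\operatorname{Re}\int_0^{\bar y}\big(\Lambda(x-y)-\Lambda(x+y)\big)\Psi(y)\,dy .$$
Move the path to the other three sides of the rectangle $[0,\bar y]+\mathrm i[0,8]$. For real $y$ and $t$,
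$$|\Psi(y+\mathrm it)|=\exp\{(1-\gamma t)w(y)-2e^{-y/8}\cos(t/8)\log m\}.$$
Hence $|\Psi|\le1$ on these three sides, and the integral of $|\Psi|$ over them is $O(\kappa)$. On them $\Lambda(x\pm y)$ is bounded, and its derivative is $O(e^{-|x\pm\operatorname{Re}y|})$. The only pole inside is that of $\Lambda(x-y)$ at $y=x+\mathrm i\pi$, with residue $-1$. Writing $\Phi(x)=\Psi(x+\mathrm i\pi)$, we get
$$\Delta=\tfrac\pi2\operatorname{Im}\Phi+O(\kappa),\qquad\dot\Delta=\tfrac\pi2\operatorname{Im}\dot\Phi+O(1).$$

In the chosen range $e^{-x/8}\log m=o(1)$, so
$$|\Phi|\asymp e^{(1-\pi\gamma)w},\qquad\dot\Phi/\Phi=\mathrm i\gamma w+O(1),\qquad\arg\Phi=-\tfrac12\gamma\kappa w^2+O(1).$$
Moreover, $|k(N-k)-k_0(N-k_0)|/n\le|k-k_0|/\kappa=O(|\Phi|)$. So (6.1) gives
$$ES=\tfrac12\pi\gamma w\operatorname{Re}\Phi+O(|\Phi|).$$
Since $pk_0(N-k_0)/n^2\le e^w$, (6.2) gives $\operatorname{Var}S=O(e^w)$.

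By Chebyshev's inequality, at a point where $\Phi$ is real, $S$ has the sign of $\Phi$ except with probability $O(m^{-\varepsilon(1-2\pi\gamma)})$. By the formula for $\arg\Phi$, the range contains
$$\frac{\gamma\kappa}{2\pi}(1-2\varepsilon)\log^2m-O(1)$$
such points with alternating signs. Since $\Delta$ and $k_0(N-k_0)$ are even, the same holds at the reflected points $-x$, with signs reversed. On each side, every second consecutive pair yields a local maximum with probability $1-o(1)$. Hence
$$EK\ge(1-o(1))\frac{\gamma\kappa}{2\pi}(1-2\varepsilon)\log^2m .$$
Let $\varepsilon\to0$ and $\gamma\to1/(2\pi)$. ∎

**Proposition 6.2.** *For all $n$ and $p$, $\ \mathcal K(n,p)\gtrsim\min(N,\kappa)$.*

*Proof.* Since $K\ge1$, we may assume $\kappa\ge8$. Let $r=\min(N-1,\lfloor\kappa/8\rfloor)$. Take $y_l=lt$ for $l\le r$, and $\mu_l=0$ for $l>r$. Then $A\le1/(8N)$, so
$$S(y_l)\ge\xi_l^2/4-|\xi|^2/(8N),\qquad l\le r.$$
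The variable $\xi_l^2/|\xi|^2$ has mean $1/N$ and second moment at most $3/N^2$. By the Paley–Zygmund inequality, $P(S(y_l)>0)\ge1/12$.

As $t\to\infty$, $S(y_l+t/2)\to-(l/n)\sum_{i>l}\xi_i^2$, which is almost surely negative. Therefore $\mathcal K(n,p)\ge r/12$. ∎

**Remark 6.1.** Both constructions use the sign of $S$ at finitely many points. They therefore persist for small $\theta_0>0$, and hence, after rescaling $V$, for any given $\theta_0>0$. For bounded $\kappa$, a union bound shows that the maxima in Proposition 6.1 are all present with probability tending to one.

## 7. The likelihood and the restricted likelihood

**Theorem 7.1.** *Let $0\le p\le n-2$.*

*(a) With absolute constants,*
$$\mathcal K(n,p)\asymp\min\Big\{n-p,\ \frac n{n-p}\log^2\Big(2+\frac{p(n-p)^2}{n^2}\Big)\Big\}.$$

*(b) If $p\to\infty$ and $\limsup p/n<1$, then*
$$\mathcal K(n,p)\sim\frac n{n-p}\cdot\frac{\log^2p}{4\pi^2}.$$
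*The supremum of the expected number of solutions of the ML equations in the parameter space is asymptotically twice as large.*

*(c) $\sup_n\mathcal K(n,p)\asymp\sqrt{p+1}$.*

*Proof.* For the upper bound in (a), Proposition 2.1 gives $K\le N$. For the other term use Lemma 2.1. If $\kappa\le2$, then $m\asymp p$ and Proposition 4.2 applies. If $\kappa\ge2$, then $N/\kappa\le2m$ and Proposition 4.1 applies. The lower bound follows from Proposition 6.1 if $m$ exceeds a large absolute constant, and from Proposition 6.2 otherwise.

Part (b) follows from Propositions 5.1, 6.1 and 2.1, since $\log m\sim\log p$.

For (c) we may assume $p\ge4$, as smaller $p$ are immediate from (a). If $\kappa\le\sqrt p$, then $m\ge1$ and $\kappa\log^2(2+m)=\sqrt{p/m}\,\log^2(2+m)\lesssim\sqrt p$. Otherwise $N=p/(\kappa-1)\le2\sqrt p$. The choice $N=\lceil\sqrt p\,\rceil$ attains this order. ∎

**Corollary 7.1.** *There is an absolute constant $C$ such that, in every model (2.1) satisfying (2.2) and $BVB'\ne0$, and at every parameter value, the expected number of solutions of the REML equations in the parameter space is at most $C$.*

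*Proof.* The restricted likelihood is the likelihood of $BY$. This vector follows a model (2.1) with $N$ observations and no fixed effects, and (2.2) holds for it because $\mu_N=0$. Apply Theorem 7.1(a) with $p=0$, and Proposition 2.1. ∎

**Remark 7.1.** In the one-way random effects model with $r$ groups of distinct sizes, the ML and REML degrees are $3r-3$ and $2r-3$ [4, Theorem 1]. Here $p=1$, so on average only a bounded number of these solutions lie in the parameter space, whatever $r$ and the group sizes. For the general mean structure of [5, Section 5], under (2.2) and $p\le n/2$, the ML bound is $O(\log^2(2+p))$. We do not claim that one-way layouts attain it.

## 8. Conclusion

The bounds of [5] for the ML and REML degrees both grow with the number of distinct eigenvalues. For data drawn from the model, the two methods behave differently. The restricted likelihood has a bounded expected number of local maxima on every design. For the ordinary likelihood the worst case is governed by the fixed effects: it has order $\log^2p$ while $p/n$ stays away from $1$, and it peaks at order $\sqrt p$ when $n-p\asymp\sqrt p$.

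We have not computed the absolute constants in Theorem 7.1(a) and Corollary 7.1. When $p/n\to1$ and $m\to\infty$, the constant $1/(4\pi^2)$ is proved only as a lower bound.
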